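\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator*{\Res}{Res}

\title[The 2-plane tree measure]{Short proofs for the measure
associated with 2-plane trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
M{\l}otkowski and Penson found the density of the probability measure with
moments $\binom{3n}{n}\frac{1}{n+1}$ and decomposed this measure as the
additive free convolution of two freely infinitely divisible laws. We give
short proofs of both theorems. The first comes from one elementary integral,
the second from one substitution in a residue.
\end{abstract}

\maketitle

\section{Introduction}

Color the vertices of a planted plane tree black and white so that no two
black vertices are adjacent. The result is called a \textit{$2$-plane tree}.
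By the work of Gu and Prodinger \cite{gp}, there are
$\binom{3n}{n}\frac{2}{n+1}$ such trees on $n+1$ vertices:
\[
2,\ 3,\ 10,\ 42,\ 198,\ 1001,\ldots
\]
(A007226 in OEIS). M{\l}otkowski and Penson \cite{mp} investigated the
probability measure $\mu_0$ with
\begin{equation}\label{moments}
\int x^n\,d\mu_0(x)=\binom{3n}{n}\frac{1}{n+1},\qquad n=0,1,2,\ldots.
\end{equation}
They found its density and proved that $\mu_0=\mu_1\boxplus\mu_2$ for two
explicit $\boxplus$-infinitely divisible measures $\mu_1,\mu_2$, so that
$\mu_0$ is $\boxplus$-infinitely divisible too.

In \cite{mp} the density is obtained by Mellin inversion, using a Meijer
$G$-function, Slater's formula and a hypergeometric identity. It can also be
assembled from two Raney densities, once these are known
\cite{mpz,mpfuss}. For the decomposition, \cite{mp} starts from a cubic
equation for the generating function and performs three functional
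inversions, which give in turn the $S$-transform of $\mu_0$, its
$R$-transform and the moment generating function of $\mu_2$. The later paper
\cite[Proposition~4.3]{mpfuss} proves infinite divisibility for a family
containing $\mu_0$, again by way of the $S$-transform. Bisi and Cunden
\cite[Theorem~5.5]{bc} extend the decomposition to the spectral laws of random
matrices of fat hook shape, working from a polynomial equation for the Cauchy
transform.

The aim of this note is to prove the two theorems of \cite{mp} without these
tools. In Section~2 we realize $\mu_0$ as a mixture of uniform distributions,
and the density follows by one integration. In Section~3 we start from two
compound free Poisson laws, which are infinitely divisible by construction. A
single residue then shows both that the second of them is $\mu_2$ and that
their free convolution is $\mu_0$. The two arguments are independent, and
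neither needs a formula or an equation for the generating function of
(\ref{moments}).

Some of the ideas come from earlier work. The factor $\frac1{n+1}$ was read as
the moment of a uniform variable by Cunden, Ligab\`o and Monni
\cite[Proposition~2]{clm}, following Ledoux \cite{ledoux}. They write $\mu_0$
as the law of a product of a uniform variable and two beta variables; we need
only one beta variable. The residue formula (\ref{residue}) is the familiar
Lagrange form of the relation between moments and free cumulants. Our
substitution is a version of the classical parametrization of the
Fuss--Catalan series, which is applied to the $S$-transform in
\cite[Proposition~4.1]{mpfuss}.

\section{The measure}

Write $(a)_n=a(a+1)\cdots(a+n-1)$. For $a,b>0$ the distribution
$\mathrm{Beta}(a,b)$ has density
$\frac{\Gamma(a+b)}{\Gamma(a)\Gamma(b)}y^{a-1}(1-y)^{b-1}$ on $(0,1)$. If $Y$
has this distribution, then Euler's beta integral gives
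\begin{equation}\label{beta}
\mathbb{E}\left[Y^m(1-Y)^n\right]=\frac{(a)_m(b)_n}{(a+b)_{m+n}}.
\end{equation}
A compactly supported measure is determined by its moments, so the next
statement also shows that $\mu_0$ exists and is unique.

\begin{proposition}\label{model}
Let $U$ be uniform on $(0,1)$ and let $Y\sim\mathrm{Beta}(1/3,2/3)$ be
independent of $U$. Then $X=27\,U\,Y(1-Y)$ has distribution $\mu_0$.
\end{proposition}

\begin{proof}
Sorting the factors of $(3n)!$ modulo $3$ gives
$(3n)!=27^n(1/3)_n(2/3)_n\,n!$. Hence, by (\ref{beta}),
\[
\mathbb{E}X^n=\frac{27^n}{n+1}\cdot\frac{(1/3)_n(2/3)_n}{(2n)!}
=\binom{3n}{n}\frac{1}{n+1}.\qedhere
\]
\end{proof}

\begin{theorem}[M{\l}otkowski and Penson]\label{density}
The measure $\mu_0$ is absolutely continuous, with support $[0,27/4]$. For
$0<x<27/4$ its density is
\[
V(x)=\frac{\sqrt3\,(3q-1)(1+q)^{1/3}}{2^{10/3}\pi x^{2/3}}
+\frac{(3q+1)(1+q)^{-1/3}}{2^{8/3}\sqrt3\,\pi x^{1/3}},
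\]
where $q=\sqrt{1-4x/27}$.
\end{theorem}

\begin{proof}
The variable $Y$ has density $\frac{\sqrt3}{2\pi}y^{-2/3}(1-y)^{-1/3}$. Given
$Y=y$, the variable $X$ is uniform on the interval
$\big(0,27y(1-y)\big)\subseteq(0,27/4)$. This interval contains $x$ exactly
when $y_-<y<y_+$, where $y_\pm=(1\pm q)/2$. So $X$ has a density, whose value
at $x$ is the positive number
\[
\frac{\sqrt3}{54\pi}\int_{y_-}^{y_+}\frac{dy}{y^{5/3}(1-y)^{4/3}}
=\frac{\sqrt3}{36\pi}
\left[\frac{3y-1}{y^{2/3}(1-y)^{1/3}}\right]_{y_-}^{y_+}.
\]
(On differentiating, the antiderivative reduces to the identity
$3y(1-y)+(3y-1)(y-\frac23)=\frac23$.) Since $1-y_\pm=y_\mp$ and
$y_+y_-=x/27$, the right hand side equals
\[
\frac{\sqrt3}{72\pi}\left(\frac{3(3q+1)}{x^{1/3}y_+^{1/3}}
+\frac{9(3q-1)y_+^{1/3}}{x^{2/3}}\right)=V(x).\qedhere
\]
\end{proof}

\section{The free decomposition}

We first recall what we need from free probability; see \cite{ns}. All
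measures below are compactly supported probability measures on $\mathbb{R}$.
Let $s_n(\mu)$ be the $n$th moment of $\mu$, let
$M_\mu(w)=\sum_{n\ge0}s_n(\mu)w^n$, and let $\mathbf{D}_c\mu$ be the image of
$\mu$ under $x\mapsto cx$. The \textit{$R$-transform} is the function,
analytic near $0$, defined by $1+R_\mu\big(wM_\mu(w)\big)=M_\mu(w)$. It
satisfies
\[
R_{\mu\boxplus\nu}(z)=R_\mu(z)+R_\nu(z),\qquad
R_{\mathbf{D}_c\mu}(z)=R_\mu(cz).
\]
The change of variable $z=wM_\mu(w)$ turns $(1+R_\mu(z))/z$ into $1/w$.
Therefore
\begin{equation}\label{residue}
\Res_{z=0}\left(\frac{1+R_\mu(z)}{z}\right)^{n+1}dz
=\Res_{w=0}\frac{\big(wM_\mu(w)\big)'}{w^{n+1}}\,dw=(n+1)s_n(\mu).
\end{equation}
In particular $R_\mu$ determines $\mu$.

For every $t>0$ and every $\nu$ there is a measure $\varpi(t,\nu)$, the
\textit{compound free Poisson law}, such that
\begin{equation}\label{poisson}
R_{\varpi(t,\nu)}(z)=t\big(M_\nu(z)-1\big)
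\end{equation}
\cite[Lecture~12]{ns}. It is $\boxplus$-infinitely divisible, being the $N$th
free convolution power of $\varpi(t/N,\nu)$ for every $N\ge1$. For
$\nu=\delta_1$ one gets the \textit{Marchenko--Pastur law}
\[
\varpi_t=\max\{1-t,0\}\delta_0+\frac{\sqrt{4t-(x-1-t)^2}}{2\pi x}\,dx,
\]
where the density is taken on the interval on which the radicand is positive.
The moments of $\varpi_1$ are the Catalan numbers
$\binom{2n}{n}\frac1{n+1}$.

\begin{theorem}[M{\l}otkowski and Penson]\label{main}
Put
\begin{align*}
\mu_1&=\mathbf{D}_2\varpi_{1/2}
=\frac12\delta_0+\frac{\sqrt{8-(x-3)^2}}{4\pi x}
\chi_{(3-\sqrt8,\,3+\sqrt8)}(x)\,dx,\\
\mu_2&=\frac12\delta_0+\frac12\varpi_1
=\frac12\delta_0+\frac{\sqrt{4x-x^2}}{4\pi x}\chi_{(0,4)}(x)\,dx.
\end{align*}
Then $\mu_0=\mu_1\boxplus\mu_2$, and each of $\mu_0,\mu_1,\mu_2$ is
$\boxplus$-infinitely divisible.
\end{theorem}

\begin{proof}
Let $\alpha=\mathbf{D}_2\mathrm{Beta}(1/2,1/2)$ be the arcsine law on $(0,2)$.
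By (\ref{beta}) and the binomial series, $M_\alpha(z)=(1-2z)^{-1/2}$. The
measures $\mu_1=\varpi(1/2,\delta_2)$ and $\rho:=\varpi(1/2,\alpha)$ are
$\boxplus$-infinitely divisible, hence so is $\mu_1\boxplus\rho$. It remains
to show that $\rho=\mu_2$ and $\mu_1\boxplus\rho=\mu_0$.

Substitute $z=u-u^2/2$, so that $\sqrt{1-2z}=1-u$ and $dz=(1-u)\,du$
near~$0$. By (\ref{poisson}),
\begin{align*}
1+R_\rho(z)&=\frac12+\frac1{2(1-u)}=\frac{z}{u(1-u)},\\
1+R_{\mu_1\boxplus\rho}(z)&=\frac1{2(1-u)^2}+\frac1{2(1-u)}
=\frac{z}{u(1-u)^2}.
\end{align*}
With $k=1$ for $\rho$ and $k=2$ for $\mu_1\boxplus\rho$, formula
(\ref{residue}) gives, for $n\ge1$,
\[
(n+1)s_n=\Res_{u=0}\frac{(1-u)\,du}{u^{n+1}(1-u)^{k(n+1)}}
=\binom{(k+1)n+k-2}{n}.
\]
For $k=1$ this is $\binom{2n-1}{n}=\frac12\binom{2n}{n}$, so $\rho=\mu_2$.
For $k=2$ it is $\binom{3n}{n}$, so $\mu_1\boxplus\rho=\mu_0$.
\end{proof}

We end with two comments, on which the proofs above do not depend. First, the
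two summands reflect the two colors of the root. If $w=u(1-u)^2$, then
$B=1/(1-u)$ is the power series solution of $B=1+wB^3$. As series in $w$, $B$
and $B^2$ count the $2$-plane trees with black and with white root
respectively \cite{gp,mp}. In the notation of the proof they are
$M_\alpha(z)$ and $M_{\delta_2}(z)$.

Second, the computation applies to every integer $r\ge1$. The numbers
$\binom{(r+1)n}{n}\frac{r}{n+1}$ count the $r$-plane trees of \cite{gpw}, and
after division by $r$ they are the limiting moments of the staircase shaped
random matrices of \cite{clm}. Put
\[
\nu_r=\frac1r\sum_{j=1}^r\mathbf{D}_r\mathrm{Beta}(j/r,1-j/r),
\]
where $\mathrm{Beta}(1,0)$ means $\delta_1$, and substitute $1-rz=(1-u)^r$.
Then
\[
1+R_{\varpi(1,\nu_r)}(z)=\frac1r\sum_{j=1}^r(1-rz)^{-j/r}
=\frac1r\sum_{j=1}^r(1-u)^{-j}=\frac{z}{u(1-u)^r}.
\]
Since $dz=(1-u)^{r-1}du$, formula (\ref{residue}) yields
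\[
(n+1)\,s_n\big(\varpi(1,\nu_r)\big)
=\Res_{u=0}\frac{du}{u^{n+1}(1-u)^{rn+1}}=\binom{(r+1)n}{n}.
\]
Thus the measure with moments $\binom{(r+1)n}{n}\frac1{n+1}$ is
$\varpi(1,\nu_r)$, and it is $\boxplus$-infinitely divisible.

\begin{thebibliography}{9}

\bibitem{bc}
E.~Bisi, F.~D.~Cunden,
\textit{$\lambda$-shaped random matrices, $\lambda$-plane trees, and
$\lambda$-Dyck paths}, arXiv:2403.07418.

\bibitem{clm}
F.~D.~Cunden, M.~Ligab\`o, T.~Monni,
\textit{Random matrices associated to Young diagrams}, arXiv:2301.13555.

\bibitem{gp}
N.~S.~S.~Gu, H.~Prodinger,
\textit{Bijections for 2-plane trees and ternary trees},
European J. Combin. \textbf{30} (2009), 969--985.

\bibitem{gpw}
N.~S.~S.~Gu, H.~Prodinger, S.~Wagner,
\textit{Bijections for a class of labeled plane trees},
European J. Combin. \textbf{31} (2010), 720--732.

\bibitem{ledoux}
M.~Ledoux,
\textit{Differential operators and spectral distributions of invariant
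ensembles from the classical orthogonal polynomials. The continuous case},
Electron. J. Probab. \textbf{9} (2004), 177--208.

\bibitem{mp}
W.~M{\l}otkowski, K.~A.~Penson,
\textit{The probability measure corresponding to 2-plane trees},
Probab. Math. Statist. \textbf{33} (2013), 255--264; arXiv:1304.6544.

\bibitem{mpfuss}
W.~M{\l}otkowski, K.~A.~Penson,
\textit{A Fuss-type family of positive definite sequences},
arXiv:1507.07312.

\bibitem{mpz}
W.~M{\l}otkowski, K.~A.~Penson, K.~\.Zyczkowski,
\textit{Densities of the Raney distributions},
Doc. Math. \textbf{18} (2013), 1573--1596.

\bibitem{ns}
A.~Nica, R.~Speicher,
\textit{Lectures on the Combinatorics of Free Probability},
Cambridge University Press, Cambridge, 2006.

\end{thebibliography}

\end{document}
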